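# On counting and sampling the solutions of tripod-free location problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov chain that opens or closes one site at a time in the uncapacitated facility location problem. We assume that the clients' rankings avoid one configuration of three clients and four sites, called a tripod. We prove that the chain, started with all sites open, approaches the Gibbs distribution in time polynomial in the number of sites and in the exponential of the largest opening cost. The assignment costs are arbitrary, and no degree bound is needed. This gives a randomized approximation scheme for the partition function, with the same dependence on the opening costs. We also obtain a scheme for the $p$-median problem under a slack condition on $p$, and a deterministic scheme for counting tripod-free set covers with weights bounded away from zero. Unless NP = RP, every class of covering instances defined by local patterns that admits approximate counting for all weights is tripod-free.

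*Keywords:* $p$-median problem; Uncapacitated facility location problem; Set covering; Approximate counting

## 1. Introduction

In the uncapacitated facility location problem (UFLP) we are given a set $V$ of $n$ sites with opening costs $w(v)$, a nonempty set of clients, and assignment costs $c(u,v)\in[0,\infty]$. We assume that each client has a site of finite cost. The cost of $X\subseteq V$ is

$$\operatorname{cost}(X)=\sum_{v\in X}w(v)+\sum_u\min_{v\in X}c(u,v).$$

Requiring $|X|=p$ gives the $p$-median problem. If all assignment costs are $0$ or $\infty$, we have a set covering problem, and the sets of finite cost are its *covers*.

Baïou and Barahona [1] characterized the graphs for which the linear relaxation of the $p$-median problem is integral for all $p$; see also [2]. In the bipartite case they found two obstructions. One comes from odd cycles. The other consists of three clients that share a site, each having a second site of its own. Here we exclude only the second configuration, and only as an induced pattern in the rankings. We show that this controls the distribution of all solutions, namely

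$$\mu(X)=\frac{e^{-\operatorname{cost}(X)}}{Z},\qquad Z=\sum_{X\subseteq V}e^{-\operatorname{cost}(X)}.$$

The *add/drop chain*, or Glauber dynamics, picks a site $v$ uniformly at random. It moves from $X$ to $X+v$ or $X-v$ with probabilities proportional to $\mu$. Such moves go back to the first location heuristics [3], and the chain is simulated annealing at a fixed temperature.

Even for set covering, approximating $Z$ is hard in general. Most positive results bound the number of clients that a site can serve, either absolutely or in terms of the number of sites available to a client [4–6]. The main exception is the edge cover problem, where each site serves two clients. For it, randomized schemes are known [7–9], and deterministic schemes were given by Lin, Liu and Lu [10] and, with weights, by Liu, Lu and Zhang [11]. On the packing side, the theorem of Jerrum and Sinclair on matchings [12] has been extended to stable sets of claw-free graphs [13,14]. To our knowledge, no such extension was known for covering or location problems.

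**Our main contributions.** A *range* of a client $u$ is a nonempty set $\{v:c(u,v)\le r\}$, with $r$ finite. The ranges form a hypergraph on $V$.

**Definition 1.** A *tripod* in a hypergraph consists of distinct nodes $v_0,v_1,v_2,v_3$ and edges $R_1,R_2,R_3$ with

$$R_i\cap\{v_0,v_1,v_2,v_3\}=\{v_0,v_i\},\qquad i=1,2,3.$$

Its *center* is $v_0$ and its *leaves* are $v_1,v_2,v_3$. An instance is *tripod-free* if its hypergraph of ranges has no tripod.

This property depends only on the rankings, and can be tested in polynomial time by enumeration. It holds for edge covers, for distances on a line or a circle, for ultrametrics, and for certain road networks of arbitrary topology. It also holds for the directed graphs of [1], once their sinks are opened. These examples are verified in Section 8.

In algorithmic statements, the numbers $e^{-w(v)}$ and $e^{-c(u,v)}$ are rationals given in binary. We put

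$$\lambda_v=e^{-w(v)},\qquad \lambda=\min\{1,\min_v\lambda_v\}.$$

To *estimate* a number means to compute it within a factor $1\pm\varepsilon$ with probability at least $3/4$. Our main result is the following.

**Theorem 2.** *For a tripod-free instance, the add/drop chain started at $V$ is within total variation distance $\varepsilon$ of $\mu$ after*

$$O\big(n^{28}\lambda^{-12}(n\log(2/\lambda)+\log(1/\varepsilon))\big)$$

*steps. Moreover, $Z$ can be estimated in time polynomial in the input size, $1/\lambda$ and $1/\varepsilon$.*

The number of steps depends neither on the assignment costs nor on the number of clients. We have not optimized the exponents. Next we fix the number of open sites.

**Theorem 3.** *Fix $0<\delta<1$ and $b\ge0$. Consider a tripod-free instance with $w=0$, and an integer $p\le n$ such that some set of at most $(1-\delta)p$ sites has cost at most $bp\log n$. In time polynomial in the input size and $1/\varepsilon$, one can estimate $Z_p=\sum_{|X|=p}e^{-\operatorname{cost}(X)}$, and sample within distance $\varepsilon$ from $\mu$ conditioned on $|X|=p$.*

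For set covering, the hypothesis on $p$ just says that a minimum cover has size at most $(1-\delta)p$. When covers of all sizes are counted, randomness can be avoided.

**Theorem 4.** *Fix $\lambda_0>0$. For tripod-free set covering instances with all $\lambda_v\ge\lambda_0$, a deterministic algorithm computes $Z$ within a factor $1\pm\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

Finally, the tripod is the only local obstruction. A *local pattern* is a 0–1 matrix with a column of ones and no column of zeros. It describes some ranges through a common site. For a set $\mathcal P$ of local patterns, let $\mathcal C(\mathcal P)$ be the class of covering instances whose client–site matrix has no submatrix in $\mathcal P$. Submatrices are taken up to permutations of rows and columns.

**Theorem 5.** *Assume NP $\ne$ RP. The following are equivalent.*

(i) *For every fixed rational $t>0$, the sum of $t^{|X|}$ over all covers $X$ can be estimated on $\mathcal C(\mathcal P)$ in time polynomial in the input size and $1/\varepsilon$.*

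(ii) *Every instance in $\mathcal C(\mathcal P)$ is tripod-free.*

**Sketch of the proof.** As in [12], we study the symmetric difference of two solutions. For matchings and claw-free graphs, it splits into paths and cycles that can be exchanged independently. Here it carries a two-colored hypergraph with large, overlapping edges, and has no such fixed decomposition.

The key Lemma 10 builds a random path of monochromatic blocks that can be exchanged without changing its probability. It uses McQuillan's representation of a not-all-equal constraint as an average of parity constraints [8]. The construction needs a node that lies in only one edge. Lemma 9 removes this restriction by an inclusion–exclusion formula of linear size. The result is a covariance bound, which we apply one site at a time, in the spirit of [15,16]. For Theorem 4 we extend the edge cover recursion of [10,11] from single nodes to blocks. □

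Section 2 contains preliminaries. Sections 3 and 4 deal with two-colorings, and Section 5 proves Theorem 2. The $p$-median case is treated in Section 6 and the covering case in Section 7. Section 8 gives examples and an application to simulated annealing.

## 2. Preliminaries

We write $X+v$ for $X\cup\{v\}$, $X-v$ for $X\setminus\{v\}$, and $\lambda^X$ for $\prod_{v\in X}\lambda_v$. The indicator of a statement is written in square brackets. Hypergraphs may have repeated edges. *Deleting a node* means removing it from the ground set and from every edge.

Let $c_1<\dots<c_k$ be the finite costs of a client, and $R_1\subset\dots\subset R_k$ its ranges. Set $\theta_{R_j}=e^{c_j-c_{j+1}}$ for $j<k$, and $\theta_{R_k}=0$. This client contributes the factor $e^{-c_1}\prod_{j:R_j\cap X=\emptyset}\theta_{R_j}$ to $e^{-\operatorname{cost}(X)}$. So, up to a known constant, $e^{-\operatorname{cost}(X)}$ equals

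$$m(X)=\lambda^X\prod_{R\in\mathcal R:\ R\cap X=\emptyset}\theta_R,\qquad 0\le\theta_R\le1,\tag{1}$$

where $\mathcal R$ is tripod-free. We work with (1), and write $Z=\sum_Xm(X)$. Notice that

$$m(X+v)\ge\lambda_v\,m(X)\qquad\text{for }v\notin X.\tag{2}$$

**Observation 6.** Deleting nodes or edges creates no tripod. Hence conditioning $\mu$ on $v\in X$, or on $v\notin X$ when this has positive probability, gives a tripod-free distribution of the form (1) on $V-v$.

Call a family of sets *thin* if, among any three members, one is contained in the union of the other two. Call a nonempty node set $S$ *admissible* for a hypergraph if, for each $u\in S$, the sets $R\setminus S$, over the edges $R\ni u$, form a chain under inclusion.

**Observation 7.** Let $\mathcal H$ be tripod-free on at most $n$ nodes. Then $\mathcal F_v=\{R-v:v\in R\in\mathcal H\}$ is thin. In particular it shatters no three nodes. By Sauer's lemma [17], it has at most $n+\binom{n-1}{2}$ distinct members. Their sizes therefore add up to at most $n^3/2$.

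**Lemma 8.** *Let $\mathcal H$ be tripod-free, and let $\mathcal H'$ consist of its edges that avoid $v$. Let $K$ be a nonempty union of members of $\mathcal F_v$. Then $K$ is admissible for $\mathcal H'$, and $\mathcal H_K=\mathcal H'\cup\{K+v\}$ is tripod-free.*

**Proof.** Suppose that $u\in K$ lies in $R_1,R_2\in\mathcal H'$, and that there are nodes $a_1\in R_1\setminus(K\cup R_2)$ and $a_2\in R_2\setminus(K\cup R_1)$. Some edge $R\in\mathcal H$ satisfies $\{u,v\}\subseteq R\subseteq K+v$. Then $R,R_1,R_2$ form a tripod with leaves $v,a_1,a_2$, a contradiction. So $K$ is admissible. A tripod of $\mathcal H_K$ would have to use $K+v$, and its other two edges would violate admissibility. □

**Lemma 9.** *Let $\mathcal F$ be a nonempty thin family of nonempty sets, and let $L=\sum_{R\in\mathcal F}|R|$. Let $\varphi(X)$ indicate that $X$ meets every member of $\mathcal F$. Then*

$$1-\varphi(X)=\sum_Ka_K\,[X\cap K=\emptyset],\qquad\sum_K|a_K|\le2L-1,\tag{3}$$

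*where each $K$ is a nonempty union of members of $\mathcal F$. This expression can be found in polynomial time.*

**Proof.** We obtain at most $2L-1$ terms with coefficients $\pm1$, by induction on $|\mathcal F|$. We may assume that no member contains another. Order the members as $R_1,\dots,R_k$ by nondecreasing size. By considering the first member that $X$ misses, we get

$$1-\varphi(X)=\sum_{j=1}^k[X\cap R_j=\emptyset]\,\varphi_j(X).$$

Here $\varphi_j$ corresponds to the family $\mathcal F^j$ of distinct minimal sets among the $R_i\setminus R_j$, $i<j$. This family is thin, and its members are nonempty.

Let $R_i\setminus R_j$ and $R_l\setminus R_j$ be distinct members of $\mathcal F^j$. They are incomparable, so thinness forces $R_j\subseteq R_i\cup R_l$. Thus $R_j\setminus R_i$ and $R_j\setminus R_l$ are disjoint. Since $|R_i\setminus R_j|\le|R_j\setminus R_i|$, the sizes of the members of $\mathcal F^j$ add up to at most $|R_j|$.

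We have $\varphi_1=1$. For $j\ge2$, induction expresses $\varphi_j$ with at most $2|R_j|$ terms, including the constant term. Multiplying by $[X\cap R_j=\emptyset]$ turns each of them into a term of the required form. The total is at most $1+2\sum_{j\ge2}|R_j|\le2L-1$. Each recursive call accounts for a term, so the construction is polynomial. □

We end this section with notation for two-colorings. Let $\mathcal H$ be a hypergraph on $U$. A set $X\subseteq U$ *splits* $R$ if $R$ meets both $X$ and $U\setminus X$. Let $\Omega(\mathcal H)$ be the family of sets that split every edge. A pair $(X,D)$ of subsets of $U$ is *$d$-repaired* if $|D|\le d$ and every edge not split by $X$ meets $D$.

For a real function $g$ on the subsets of $U$, define

$$\nabla g(X)=\sum_{u\in U\setminus X}|g(X+u)-g(X)|,\qquad
\Gamma_d(\mathcal H,g)=\sum_{(X,D)\ d\text{-repaired}}\nabla g(X\cup D),$$

$$\Delta_v(\mathcal H,g)=\sum_{X\in\Omega(\mathcal H),\,v\in X}g(X)-\sum_{X\in\Omega(\mathcal H),\,v\notin X}g(X).$$

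## 3. Hypergraphs with a pendent node

A node is *pendent* if it lies in exactly one edge. This section is devoted to the following lemma.

**Lemma 10.** *Let $\mathcal H$ be tripod-free on $U$, with $|U|\le n$, and let $v$ be pendent. Then for every $g$,*

$$|\Delta_v(\mathcal H,g)|\le4n^4\,\Gamma_4(\mathcal H,g).$$

### 3.1. The exploration procedure

The procedure receives a set $X\in\Omega(\mathcal H)$. It maintains:

- a hypergraph of *live* edges, initially $\mathcal H$;
- a multigraph of *links* on the undeleted nodes, initially empty;
- for each undeleted node $z$, a *block* $B(z)$ and a set $D(z)$, both initially $\{z\}$;
- a *head* $h$, initially $v$.

Initially no node is marked. All ties are broken by fixed orders on the nodes and edges.

*Step 1.* If $h$ lies in no live edge, stop. Otherwise let $S$ be the live edge containing $h$.

*Step 2 (test).* If no live edge other than $S$ contains an unmarked node of $S$, go to Step 3. Otherwise choose such an edge $R$ with $|R\setminus S|$ minimum, and put $C=R\cap S$. Record whether $X$ splits $C$. If it does, stop. If it does not, do the following and repeat Step 2.

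- Choose $z\in C$ and $o\in R\setminus S$. Set $B(z):=C$ and $D(z):=\{z,o\}$, and mark $z$.
- Discard all live edges that meet $C$, except $R$ and $S$.
- Delete the nodes of $C-z$.

*Step 3 (pairing).* Choose uniformly at random a set $I\subseteq S$ with $|I|$ even and $|I\cap X|$ odd. Link the first two nodes of $I$, then the next two, and so on. Record $I$, and record which new links are split by $X$. Discard $S$ and erase the marks. Let $h$ be the last node of the maximal path of links starting at $v$. Go to Step 1.

**Lemma 11.** *The procedure is well defined, and makes at most $n-1$ tests and $n$ pairings. The following hold throughout.*

(a) *The blocks partition $U$. The set $X$ splits every live edge and no block.*

(b) *A node that has a link lies in at most two links and live edges altogether. The node $v$ lies in at most one.*

(c) *An unmarked node $z$ that lies in at least two live edges has $B(z)=D(z)=\{z\}$.*

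(d) *Every original edge $E\in\mathcal H$ has a* witness $F$, *which is a live edge or a link recorded as split, such that $E$ meets both $B(z)$ and $D(z)$ for every $z\in F$.*

**Proof.** These properties hold initially, with each edge as its own witness. By (b), the links connected to $v$ form a path. Only its last node $h$ can lie in a live edge, and it lies in at most one. The live hypergraph is tripod-free by Observation 6.

Consider a test. A marked node lies in only one live edge besides $S$, and that edge contains no other node of $S$. So all nodes of $C$ are unmarked. They lie in both $R$ and $S$. By (b) and (c), they have no links, their blocks are singletons, and they differ from $v$.

Let $F\ne S$ be a live edge containing a node $u\in C$. If $F\setminus S$ and $R\setminus S$ were incomparable, then $S,R,F$ would form a tripod with center $u$ and with $h$ as a leaf. By the choice of $R$,

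$$R\setminus S\subseteq F.\tag{4}$$

Suppose that $X$ does not split $C$. Since $X$ splits $R$, the node $o$ exists. The edges $R$ and $S$ remain split because they keep $z$. Thus (a)–(c) are preserved. For (d), only edges $E$ whose witness $F$ meets $C$ need attention.

- If $F$ is $R$ or $S$, then $z\in E$. So $E$ meets the new $B(z)$ and $D(z)$, and keeps its witness.
- Otherwise $E$ contains the nodes of $F\cap C$, so it meets the new $B(z)$. By (4), the unmarked node $o$ lies in both $F$ and $R$. Hence $o\in E$ by (c), and $E$ meets the new $D(z)$. By (4) again, the reduced edge $(R\setminus S)+z$ is a witness for $E$.

Now consider a pairing. Since $X$ splits $S$, there are exactly $2^{|S|-2}$ choices for $I$. An odd number of the new links are split, and any one of these replaces $S$ as a witness. Each node of $S$ lies in at most one link or other live edge. It loses $S$ and gains at most one link, so (b) is preserved. The formerly marked nodes now lie in at most one live edge, so (c) is preserved.

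A node never belongs to two tested sets, and $v$ belongs to none. So there are at most $n-1$ tests. A pairing either lengthens the path from $v$ or leaves $h$ in no live edge. So there are at most $n$ pairings. □

The *transcript* $\tau$ of a run is its sequence of records. It determines all the objects maintained by the procedure. Let $\Omega_\tau$ consist of the sets in $\Omega(\mathcal H)$ that agree with $\tau$ on which tested sets and links are split. Let $\alpha(\tau)$ be the product of the numbers $2^{2-|S|}$ over the pairings of $\tau$.

If $X\in\Omega_\tau$, then $|I\cap X|$ is odd for every recorded $I$. So $X$ produces $\tau$ with probability exactly $\alpha(\tau)$. Therefore

$$\sum_{\tau:\ X\in\Omega_\tau}\alpha(\tau)=1\qquad\text{for all }X\in\Omega(\mathcal H).\tag{5}$$

### 3.2. Proof of Lemma 10

Fix a transcript $\tau$, and let $v=z_0,z_1,\dots,z_r$ be its final path of links. Put $P=B(z_0)\cup\dots\cup B(z_r)$, and list the nodes of $P$ block by block. For $X\in\Omega_\tau$, let $X^i$ be the symmetric difference of $X$ with the first $i$ nodes of the list. We call these nodes *flipped*.

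We say that $X^i$ is in *stage* $j$ if all blocks before $B(z_j)$ are entirely flipped and no node after $B(z_j)$ is flipped. The last set of a stage is also the first set of the next one.

**Claim 1.** *If $X^i$ is in stage $j$, then every edge not split by $X^i$ meets $D(z_j)$. Moreover, $X\triangle P\in\Omega_\tau$.*

**Proof.** Let $E\in\mathcal H$ have final witness $F$. There are three cases.

- $F$ is a live edge with no node on the path. Then the blocks of its nodes are untouched, and $E$ meets all of them. By Lemma 11(a), $E$ stays split.
- $F$ is a live edge with a node on the path. Then the procedure stopped at a test, and $F=S$. The last tested set $C$ consists of nodes off the path with singleton blocks. So $C\subseteq E$, and $C$ stays split.
- $F$ is a split link. If it does not contain $z_j$, then its two blocks are both entirely flipped or both untouched, so $E$ stays split. If it contains $z_j$, then $E$ meets $D(z_j)$.

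This proves the first statement. When all of $P$ is flipped, the two blocks of every link are treated alike. So every edge stays split and every record remains true. □

Put

$$\gamma(Y)=\sum_{D:\ (Y,D)\ 4\text{-repaired}}\nabla g(Y\cup D),$$

so that $\sum_Y\gamma(Y)=\Gamma_4(\mathcal H,g)$.

**Claim 2.** *For $X\in\Omega_\tau$, we have $|g(X)-g(X\triangle P)|\le\sum_{i=0}^{|P|}\gamma(X^i)$.*

**Proof.** We walk from $X$ to $X\triangle P$ through sets $X^i\cup D$, changing one node at a time. Start with $D=\emptyset$ and enlarge it to $D(z_0)$. During stage $j$, keep $D=D(z_j)$. Between stages $j$ and $j+1$, enlarge $D$ to $D(z_j)\cup D(z_{j+1})$ and then reduce it to $D(z_{j+1})$. At the end, reduce it to $\emptyset$.

By Claim 1, every pair $(X^i,D)$ used is 4-repaired. Extract a simple path from this walk. The absolute change of $g$ in each step is a term of $\nabla g$ at the smaller of the two sets, and different steps give different terms. □

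By Claim 1, $X\mapsto X\triangle P$ is an involution of $\Omega_\tau$ that changes the membership of $v$. So (5) and Claim 2 give

$$|\Delta_v(\mathcal H,g)|\le\sum_\tau\alpha(\tau)\sum_{X\in\Omega_\tau,\,v\in X}\ \sum_i\gamma(X^i).\tag{6}$$

It remains to bound the coefficient of a fixed $\gamma(Y)$ in (6). Given $\tau$ and $i$, at most one $X$ has $X^i=Y$, and there are at most $n+1$ values of $i$. If $Y=X^i$, then at most one block is partly flipped, and the flipped nodes of the path form an initial segment. Hence $Y$ contradicts the record of at most one test and at most one link.

Arrange the transcripts in a tree according to their common prefixes. Give weight $1$ to each outcome of a test, and weight $2^{2-|S|}$ to each outcome of a pairing. Then $\alpha(\tau)$ is the product of the weights along the branch of $\tau$. Specify the ordinal number of the contradicted test, if any, and that of the pairing containing the contradicted link, if any. Keep only the outcomes that conform to this specification.

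- At a test, at most one outcome is kept.
- At a pairing with no contradiction, the outcome is determined by $I$, and $|I\cap Y|$ must be odd. There are at most $2^{|S|-2}$ such even sets $I$, so the kept weight is at most $1$.
- At the specified pairing, the outcome is determined by $I$ and the contradicted link. The kept weight is at most $2^{|S|-1}\cdot\frac{|S|}{2}\cdot2^{2-|S|}\le n$.

Summing from the leaves to the root, the kept transcripts have total weight at most $1$ if no pairing is specified, and at most $n$ otherwise. There are at most $n$ possibilities for the test, including none, and at most $n$ for a specified pairing. Thus the coefficient of $\gamma(Y)$ is at most $(n+1)\,n\,(1+n^2)\le4n^4$. This completes the proof of Lemma 10. □

## 4. The case of an arbitrary node

**Lemma 12.** *Let $\mathcal H$ be tripod-free on $U$, with $|U|\le n$. Then for every $v\in U$ and every function $f$,*

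$$|\Delta_v(\mathcal H,f)|\le9n^7\,\Gamma_5(\mathcal H,f).$$

**Proof.** We may assume that $\Omega(\mathcal H)\neq\emptyset$, so every edge has at least two nodes. Put $g(X)=f(X+v)$. Then

$$|\Delta_v(\mathcal H,f)-\Delta_v(\mathcal H,g)|\le\sum_{X\in\Omega(\mathcal H),\,v\notin X}|f(X+v)-f(X)|\le\Gamma_5(\mathcal H,f).\tag{7}$$

If $v$ lies in no edge, then $\Delta_v(\mathcal H,g)=0$ and we are done. Otherwise let $\mathcal H'$ be the hypergraph on $U-v$ formed by the edges that avoid $v$. Let $\varphi$ be the function of Lemma 9 for $\mathcal F_v$, and write $\bar X=(U-v)\setminus X$.

For $X\in\Omega(\mathcal H')$, we have $X\in\Omega(\mathcal H)$ exactly when $\varphi(X)=1$, and $X+v\in\Omega(\mathcal H)$ exactly when $\varphi(\bar X)=1$. Hence

$$\Delta_v(\mathcal H,g)=\sum_{X\in\Omega(\mathcal H')}g(X)\big(\varphi(\bar X)-\varphi(X)\big).$$

The same identity holds for the hypergraph $\mathcal H_K$ of Lemma 8, with $[X\cap K\ne\emptyset]$ in place of $\varphi(X)$. When we substitute (3), the constant terms cancel, and

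$$\Delta_v(\mathcal H,g)=\sum_Ka_K\,\Delta_v(\mathcal H_K,g).$$

By Observation 7, $\sum_K|a_K|\le n^3$. Each $\mathcal H_K$ is tripod-free and has $v$ as a pendent node, so Lemma 10 applies to it.

If $(X,D)$ is 4-repaired for $\mathcal H_K$, then $(X,D+v)$ is 5-repaired for $\mathcal H$. This map is at most two-to-one, and $\nabla g(X\cup D)=\nabla f(X\cup(D+v))$. Thus $\Gamma_4(\mathcal H_K,g)\le2\Gamma_5(\mathcal H,f)$. It follows that $|\Delta_v(\mathcal H,g)|\le8n^7\Gamma_5(\mathcal H,f)$, and (7) finishes the proof. □

## 5. Proof of Theorem 2

Let $\mu$ be given by (1), with $\mathcal R$ tripod-free. Expectations refer to $\mu$.

**Lemma 13.** *Let $M=9n^7(2n+1)^5\lambda^{-5}$. For every site $v$ and every function $f$,*

$$|\operatorname{Cov}(f,[v\in X])|\le M\,\mathbb E\nabla f.$$

**Proof.** We have

$$Z^2\operatorname{Cov}(f,[v\in X])=\sum_{X\ni v,\ Y\not\ni v}m(X)m(Y)\big(f(X)-f(Y)\big).\tag{8}$$

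Group the terms by $J=X\cap Y$ and $U=X\triangle Y$. For $A\subseteq U$, write $\bar A=U\setminus A$ and $f_J(A)=f(J\cup A)$. Let $\mathcal R'$ consist of the edges that miss $J$ and meet $U$. Put

$$\kappa=(\lambda^J)^2\lambda^U\prod_{R\cap(J\cup U)=\emptyset}\theta_R^2.$$

For $\mathcal S\subseteq\mathcal R'$, let $\mathcal H(\mathcal S)=\{R\cap U:R\in\mathcal S\}$. This hypergraph on $U$ is tripod-free. Let

$$\pi(\mathcal S)=\prod_{R\in\mathcal S}(1-\theta_R)\prod_{R\in\mathcal R'\setminus\mathcal S}\theta_R.$$

Take $A,D\subseteq U$ with $|D|\le5$. An edge $R\in\mathcal R'$ meets both $J\cup A\cup D$ and $J\cup\bar A\cup D$ if it meets $D$ or if $A$ splits $R\cap U$. Otherwise it meets exactly one of them. Consequently

$$m(J\cup A\cup D)\,m(J\cup\bar A\cup D)=\lambda^D\kappa\sum_{\mathcal S}\pi(\mathcal S)\,[(A,D)\text{ is 5-repaired for }\mathcal H(\mathcal S)].\tag{9}$$

By (9) with $D=\emptyset$, the group $(J,U)$ contributes $\kappa\sum_{\mathcal S}\pi(\mathcal S)\Delta_v(\mathcal H(\mathcal S),f_J)$ to (8). Apply Lemma 12 to each term, and then use (9) again. The contribution has absolute value at most

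$$9n^7\lambda^{-5}\sum_{A,D\subseteq U,\ |D|\le5}m(X^*)\,m(Y^*)\,\nabla f(X^*),$$

where $X^*=J\cup A\cup D$ and $Y^*=J\cup\bar A\cup D$.

The quadruple $(J,U,A,D)$ is determined by $X^*$, $Y^*$, $D$ and $A\cap D$. So each pair $(X^*,Y^*)$ occurs at most $(2n+1)^5$ times over all groups. Summing gives the bound $MZ^2\,\mathbb E\nabla f$. □

**Lemma 14.** *For every function $f$, we have $\mathbb E|f-\mathbb Ef|\le2nM\,\mathbb E\nabla f$.*

**Proof.** Let $V=\{v_1,\dots,v_n\}$, and let $f_i$ be the conditional expectation of $f$ given $X\cap\{v_1,\dots,v_i\}$. Then $\mathbb E|f-\mathbb Ef|\le\sum_i\mathbb E|f_i-f_{i-1}|$.

Given the status of $v_1,\dots,v_{i-1}$, the expectation of $|f_i-f_{i-1}|$ is twice the absolute value of the conditional covariance of $f$ and $[v_i\in X]$. By Observation 6 and Lemma 13, this is at most $2M$ times the conditional expectation of $\nabla f$. Now average, and sum over $i$. □

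We can now prove the theorem. The add/drop chain is reversible on the support of $\mu$. Its eigenvalues are nonnegative, since its transition operator is an average of orthogonal projections. By (2), for $u\notin X$ the stationary flow from $X$ to $X+u$ is

$$\frac1n\cdot\frac{\mu(X)\mu(X+u)}{\mu(X)+\mu(X+u)}\ge\frac{\lambda}{2n}\,\mu(X).$$

Let $f$ be the indicator of a set $\mathcal A$ of states with $\mu(\mathcal A)\le1/2$. Then $\mathbb E|f-\mathbb Ef|\ge\mu(\mathcal A)$, and the flow leaving $\mathcal A$ is at least $\frac\lambda{2n}\mathbb E\nabla f$. By Lemma 14, the conductance satisfies

$$\Phi\ge\frac{\lambda}{4n^2M},\qquad\text{so}\qquad\Phi^{-1}=O(n^{14}\lambda^{-6}).$$

The spectral gap of a reversible chain is at least $\Phi^2/2$ [18]. So after $k$ steps from $V$, the distance to $\mu$ is at most $\mu(V)^{-1/2}e^{-k\Phi^2/2}$. By (2),

$$\mu(V)\ge\prod_v(1+1/\lambda_v)^{-1}\ge(\lambda/2)^n.\tag{10}$$

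This proves the first statement. For the second, write

$$Z=m(V)\Big/\prod_{i=1}^n\mu(v_i\in X\mid v_1,\dots,v_{i-1}\in X).\tag{11}$$

Each factor is at least $\lambda/2$ by (2). Each conditional distribution can be sampled, by Observation 6 and the first statement. Polynomially many samples therefore give every factor with relative error $O(\varepsilon/n)$. □

## 6. The $p$-median case

Here we prove Theorem 3. We may assume $n\ge2$. For $t>0$, let

$$Z(t)=\sum_Xt^{|X|}e^{-\operatorname{cost}(X)},$$

and let $\mu_t$ be the corresponding distribution. It has the form (1), with all $\lambda_v=t$. Put $t_0=n^{-\lceil(b+3)/\delta\rceil}$.

**Lemma 15.** *There is $t^*\in[t_0,2n]$ with $\mu_{t^*}(|X|=p)\ge n^{-O(1)}$, where the constant depends only on $b$ and $\delta$.*

**Proof.** The hypothesis on $p$ gives $Z(t_0)\ge t_0^{(1-\delta)p}n^{-bp}$. Since costs are nonnegative, the sets of size at least $p$ contribute at most $\sum_{k\ge p}(nt_0)^k\le2(nt_0)^p$ to $Z(t_0)$. Hence

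$$\mu_{t_0}(|X|\ge p)\le2(n^{1+b}t_0^\delta)^p\le1/2.$$

The first inequality in (10) gives $\mu_{2n}(V)>1/2$. By continuity, some $t^*\in[t_0,2n]$ has $\mu_{t^*}(|X|\ge p)=1/2$.

Apply Lemma 14 to $\mu_{t^*}$ and $f=[\,|X|\ge p\,]$. The left side equals $1/2$. By (2),

$$\mathbb E\nabla f=\sum_{|X|=p-1}\ \sum_{u\notin X}\mu_{t^*}(X)\le\frac n{t^*}\,\mu_{t^*}(|X|=p).$$

Both $M$ and $1/t^*$ are $n^{O(1)}$, so the lemma follows. □

Consider the numbers $t_0(1+1/n)^j$ in $[t_0,2n]$. There are $O(n\log n)$ of them, and one satisfies $t\le t^*\le(1+1/n)t$. For this one,

$$\mu_t(|X|=p)\ge(t/t^*)^p\,\mu_{t^*}(|X|=p)\ge n^{-O(1)}.$$

Theorem 2 applies in polynomial time at all these values. By sampling we find, with high probability, a value $t$ for which $\mu_t(|X|=p)\ge n^{-O(1)}$. Rejection sampling then gives the required distribution. Finally, we estimate the two unknown factors in $Z_p=t^{-p}Z(t)\,\mu_t(|X|=p)$. This proves Theorem 3. □

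## 7. The covering case

In this section all $\theta_R$ are zero. A cover of a hypergraph $\mathcal H$ is a node set meeting every edge, and $Z(\mathcal H)$ is the sum of $\lambda^X$ over all covers.

### 7.1. Proof of Theorem 4

Let $\mathcal H$ be tripod-free with no empty edge, and let $S$ be admissible, with $k=|S|$. Put

$$r(\mathcal H,S)=1/\mu(X\cap S\ne\emptyset).$$

By (2), $\mu(X\cap S=\emptyset)\le(1+\lambda_0)^{-k}$. Therefore

$$0\le\log r(\mathcal H,S)\le A(1+\lambda_0)^{-k},\qquad A=1+1/\lambda_0.\tag{12}$$

**Lemma 16.** *There is $\eta>0$, depending only on $\lambda_0$, with the following property. For each integer $\beta\ge0$, one can compute a rational $\hat r\ge1$ with $|\log\hat r-\log r(\mathcal H,S)|\le Ae^{-\eta\beta}$, in time polynomial in the input size and $2^\beta$.*

**Proof.** If $S$ contains an edge, then $r=1$. Otherwise we partition $S$ into nonempty sets $C_1,\dots,C_l$ as follows. Let $\mathcal H_i$ and $S_i$ be obtained from $\mathcal H$ and $S$ by deleting the nodes of $C_1,\dots,C_{i-1}$.

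If no edge meets $S_i$, put $C_i=S_i$ and $y_i=\sum_{\emptyset\ne T\subseteq C_i}\lambda^T$.

Otherwise choose an edge $R$ of $\mathcal H_i$ that meets $S_i$ and minimizes $|R\setminus S|$. Put $C_i=R\cap S_i$ and $O_i=R\setminus S\neq\emptyset$. By admissibility, every edge meeting $C_i$ contains $O_i$. For nonempty $T\subseteq C_i$, obtain $\mathcal H_{i,T}$ from $\mathcal H_i$ by discarding the edges that meet $T$ and deleting the nodes of $C_i$. Two facts hold.

- $O_i$ is admissible for $\mathcal H_{i,T}$. Two edges violating this would form a tripod with $R$, with center in $O_i$ and one leaf in $T$.
- The covers of $\mathcal H_{i+1}$ are exactly the covers of $\mathcal H_{i,T}$ that meet $O_i$. Thus $r(\mathcal H_{i,T},O_i)=Z(\mathcal H_{i,T})/Z(\mathcal H_{i+1})$.

In this case put

$$y_i=\sum_{\emptyset\ne T\subseteq C_i}\lambda^T\,r(\mathcal H_{i,T},O_i).$$

In both cases, classifying covers by their intersection with $C_i$ gives $Z(\mathcal H_i)=(1+y_i)Z(\mathcal H_{i+1})$. Hence

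$$r(\mathcal H,S)=\frac1{1-1/\Pi},\qquad\Pi=\prod_{i=1}^l(1+y_i).\tag{13}$$

Regard $\log r(\mathcal H,S)$ as a function of the variables $\log r(\mathcal H_{i,T},O_i)$. When these are nonnegative, we have $1+y_i\ge(1+\lambda_0)^{|C_i|}$ and $\Pi-1\ge\sum_iy_i$. So the absolute values of the partial derivatives add up to at most

$$\frac1{\Pi-1}\sum_i\frac{y_i}{1+y_i}\le\min\Big\{\frac1{1+\lambda_0},\ \frac k{(1+\lambda_0)^k-1}\Big\}.$$

Choose $0<\eta\le\log(1+\lambda_0)$ so that the right side is at most $e^{-\eta k}$ for all $k\ge1$.

The algorithm returns $1$ if $k>\beta$ or if $S$ contains an edge. Otherwise it evaluates (13), using recursive calls with parameter $\beta-k$. By (12) and induction, the error is at most $Ae^{-\eta\beta}$. A call makes at most $2^k-1$ further calls, so there are at most $2^\beta$ calls in all. Each returned value is used once in (13), so exact rational arithmetic is polynomial in the input size and $2^\beta$. □

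By (11) and Observation 6, it suffices to approximate $\mu(v\in X)$ with relative error $O(\varepsilon/n)$. This is trivial if $\{v\}$ is an edge or if $v$ lies in no edge. Otherwise let $\mathcal H'$ be the hypergraph on $V-v$ formed by the edges that avoid $v$. Lemma 9, applied to $\mathcal F_v$, gives

$$\frac1{\mu(v\in X)}=1+\frac1{\lambda_v}\left(1-\sum_Ka_K\Big(1-\frac1{r(\mathcal H',K)}\Big)\right).$$

Each $K$ is admissible by Lemma 8, and $\sum_K|a_K|\le n^3$. So Lemma 16 with $\beta=O(\log(n/\varepsilon))$ gives the required accuracy. □

### 7.2. Proof of Theorem 5

Theorem 4 shows that (ii) implies (i). Suppose that (ii) fails. Then no member of $\mathcal P$ is a submatrix of the tripod matrix

$$\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix}.$$

Let $G$ be a simple graph of maximum degree at most three. Every local pattern in its edge–node incidence matrix is a submatrix of the matrix above. Hence the vertex cover instance of $G$ belongs to $\mathcal C(\mathcal P)$. Taking complements, the sum of $t^{|X|}$ over its covers is $t^n\sum_It^{-|I|}$, where $I$ ranges over the stable sets of $G$.

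For each fixed $x>4$, the sum $\sum_Ix^{|I|}$ has no fully polynomial randomized approximation scheme on these graphs unless NP = RP [19,20]. Thus (i) fails for every $t<1/4$. □

## 8. Concluding remarks

We first verify the examples of the introduction.

- *Two hierarchies.* Suppose that the ranges through each site can be divided into two chains. Then two of any three are nested, so there is no tripod. This includes edge covers, ultrametrics, and clients divided between two different ultrametrics.
- *Lines and circles.* Suppose that the ranges are arcs of a circle. Among four sites, an arc containing $v_0$ and the site opposite to it in the cyclic order must contain a third one.
- *Road networks.* Place sites inside the edges of any simple graph. A client inside an edge may use the sites of that edge, and a client at a node may use the sites of the incident edges. Costs increase with the distance along the edge. Given a site $v$, list the sites toward one end of its edge, followed by the sites on the other edges at that end, in order of distance. Do the same for the other end. A range containing $v$ consists of $v$ and an initial segment of each list. Two leaves of a tripod centered at $v$ would lie in the same list, which is impossible.
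- *The directed graphs of [1].* Each node $u$ is both a site and a client, with $c(u,u)=0$, and arc costs are nonnegative. Sinks must be open, so we remove them and discard the ranges containing them. Condition (C1) of [1] implies that any other node $v$ has at most two in-neighbors. It also implies that, if it has two, say $u_1$ and $u_2$, then its out-neighbors are sinks or belong to $\{u_1,u_2\}$. A tripod centered at $v$ would need one range from each of $v,u_1,u_2$. The leaf in the range of $v$ would then be some $u_i$. But $u_i$ also lies in its own range, a contradiction.

Jerrum and Sinclair [12] used their theorem to analyze simulated annealing for matchings. The same argument applies here.

**Corollary 17.** *Consider a tripod-free UFLP with $1\le w(v)\le\rho$ for all $v$, and let $0<\varepsilon\le1$. Multiply all costs by $s=(1+1/\varepsilon)\log(4n)$. After $(4n)^{O(\rho/\varepsilon)}$ steps from $V$, the add/drop chain is at a solution within a factor $1+\varepsilon$ of the optimum, with probability at least $2/3$.*

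**Proof.** Let OPT be the original optimum. If $\operatorname{cost}(X)>(1+\varepsilon)\mathrm{OPT}$, then

$$s\big(\operatorname{cost}(X)-\mathrm{OPT}\big)\ge\operatorname{cost}(X)\log(4n)\ge|X|\log(4n).$$

The empty set has infinite cost. So these sets have stationary probability at most $(1+\frac1{4n})^n-1<0.3$. Now apply Theorem 2 with $\lambda\ge e^{-s\rho}$. □

We have not removed the dependence on $1/\lambda$ in Theorem 2, nor the slack condition in Theorem 3. The edge covers of size $p$ in a graph with $2p$ nodes are its perfect matchings. So a version of Theorem 3 valid for all $p$ would include the approximate counting of perfect matchings in general graphs. We do not know whether the tripod-free problem reduces to that special case.
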